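# Harmonic Peeling for Heavy Nodes in a Small Neighborhood: A Logarithmic Ratio and the Limits of Local Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Heavy Nodes in a Small Neighborhood (HNSN) problem takes a bipartite graph $\mathcal G(U,V,E)$ with weights on $V$ and asks for a subset of $V$ with the largest weight per distinct neighbor. Let $r\ge2$ bound the degrees in $V$. The best known ratio for one pass of peeling is $1/r$, obtained by peeling $U$. The existing heuristics that peel $V$ have no guarantee. We ask how good a rule for peeling $V$ can be. We prove that repeatedly deleting the node with the largest sum of reciprocal neighbor loads has approximation ratio exactly $1/\kappa_r$, where $\kappa_r=(1+o(1))\ln r$ is the constant that Vovk and Wang obtained for the harmonic mean of $r$ dependent p-values. A variant loses a further factor $1-\epsilon$ and takes near-linear time. We then consider all one-pass algorithms that delete a node of least score, break ties by input order, and return the best set encountered. If the score of a node depends only on the nodes that share a neighbor with it, no such algorithm beats $1/\kappa_r$, for any $r$. If the score looks $k$ hops away and never increases under deletions, the ratio is $O(k^4/\log r)$. The optimal ratio of monotone local peeling is therefore $\Theta(1/\log r)$ for every fixed $k\ge1$.

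**Index Terms**—Dense subgraph discovery, densest subhypergraph, peeling, approximation algorithms, p-value merging.

## I. INTRODUCTION

Peeling is the simplest way to look for a dense part of a graph: delete the least promising element, repeat, and keep the best set seen. Li et al. [1] apply it to the following problem, which arises in marketing, team formation, and money laundering detection.

*Problem 1 (HNSN [1]):* The input is a bipartite graph $\mathcal G(U,V,E)$ without isolated nodes and weights $w:V\to\mathbb R_{\ge0}$. Find a nonempty $S\subseteq V$ maximizing $g(S)=w(S)/|N(S)|$, where $w(S)$ is the total weight of $S$ and $N(S)$ is its set of neighbors.

We write OPT for the optimal value, and $r\ge2$ for an upper bound on the degrees in $V$. Reading the nodes of $V$ as hyperedges on $U$ gives the weighted densest subhypergraph problem of rank $r$. We assume that all weights are positive, since nodes of weight zero can be discarded.

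The graph has two sides, and [1] peels both. GreedyApproximation deletes a node of $U$ of least *load*, meaning the total weight of its remaining neighbors. Its ratio is $1/r$, and this is tight. Greedy and FastGreedy delete nodes of $V$. They do well in experiments, but no ratio is known for them. This raises a question:

*What is the best ratio that one pass of peeling $V$ can guarantee, when each node is judged by its surroundings?*

The optimal rule charges each node of $U$ to its remaining neighbors in proportion to their weights. It then deletes the node of $V$ with the largest charge per unit of weight. We call this quantity the *share* of the node. It equals the sum of the reciprocal loads of the node's neighbors.

*Example 1:* Take unit weights. Let $m$ nodes of $V$ each have one private neighbor and the same $r-1$ common neighbors. Let another $m^2$ nodes each have $r$ private neighbors. Every node of $V$ has a neighbor of load 1, so least-load peeling may delete the first group first. Its value then tends to $1/r$ as $m$ grows. The shares in the two groups are $1+(r-1)/m$ and $r$. Peeling by shares thus deletes the second group first, and its value tends to 1.

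*Contributions:* Let $\kappa_2=2$. For $r\ge3$, let

$$\kappa_r=\frac{(y+r)^2}{(y+1)\,r},\quad\text{where } y>0 \text{ solves } y^2=r\big((y+1)\ln(y+1)-y\big). \tag{1}$$

The solution $y$ is unique, and $\kappa_r/\ln r\to1$ [7].

1. We prove that peeling by shares, which we call HarmonicPeeling, is a $1/\kappa_r$-approximation (Theorem 2). A near-linear time variant has ratio $(1-\epsilon)/\kappa_r$ (Theorem 3). In contrast, Greedy and FastGreedy can be a factor $\Omega(\sqrt{|V|})$ from optimal even for $r=2$ (Proposition 1).

2. We prove that $1/\kappa_r$ is the exact optimum among *1-local* rules, which score a node by the nodes sharing a neighbor with it (Theorem 4). One instance defeats all these rules at once.

3. We prove that a *monotone* rule that looks $k$ hops away has ratio $O(k^4/\log r)$ (Theorem 5). So a fixed amount of look-ahead improves on HarmonicPeeling by at most a constant factor.

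4. We derive guarantees for multi-target money laundering detection and for clique density, and a sharp degree lemma for hypergraphs (Section V).

The negative results in items 2 and 3 concern algorithms that break ties by input order and return one of the sets met while peeling. Section III defines this model. HNSN itself is solvable exactly in polynomial time [1].

**TABLE I: Worst-case factor lost by one pass of peeling**

| $r$ | 2 | 3 | 4 | 10 | 100 | 3420 |
|---|---|---|---|---|---|---|
| GreedyApproximation [1] | 2 | 3 | 4 | 10 | 100 | 3420 |
| HarmonicPeeling ($\kappa_r$, rounded) | 2 | 2.75 | 3.22 | 4.56 | 7.46 | 11.48 |

The last column is the maximum degree reported in [1] for the Digg dataset.

*Organization:* Section II presents the algorithm. Sections III and IV prove the limits of local rules. Section V gives applications, Section VI discusses related work, and Section VII concludes.

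## II. HarmonicPeeling ALGORITHM

For $R\subseteq V$, the load of $u\in U$ and the share of $v\in R$ are

$$\ell_R(u)=w(N(u)\cap R),\qquad h_R(v)=\sum_{u\in N(v)}\frac1{\ell_R(u)} .$$

**Algorithm 1:** HarmonicPeeling$(\mathcal G,w)$

```
1  R ← V;  S ← V
2  while R ≠ ∅ do
3      if g(R) > g(S) then S ← R
4      select v ∈ R with maximum h_R(v)
5      R ← R \ {v}
6  return S
```

*Lemma 1:* Every nonempty $R\subseteq V$ contains a node $v$ with $h_R(v)\ge1/g(R)$.

*Proof:* Exchanging the order of summation gives

$$\sum_{v\in R}w(v)h_R(v)=\sum_{u\in N(R)}\frac{\ell_R(u)}{\ell_R(u)}=|N(R)|.$$

Hence the weighted average of the shares is $1/g(R)$. □

Call an ordering of $V$ a *$\lambda$-order* if every $v$ satisfies $h_R(v)\ge1/\lambda$, where $R$ consists of $v$ and the nodes after it. By Lemma 1, if HarmonicPeeling returns value $\lambda$, then its deletion order is a $\lambda$-order. It remains to show that a graph with a $\lambda$-order has no set of value much above $\lambda$.

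We use a result from statistics. A *p-variable* is a random variable $P$ in $[0,1]$ with $\Pr[P\le t]\le t$ for all $t\in(0,1)$. Let $H(p_1,\dots,p_r)=r/\sum_i p_i^{-1}$ be the harmonic mean.

*Theorem 1 (Vovk and Wang [7, Section 2 and Proposition 11]):* Let $r\ge2$ and $t\in(0,1)$.

(a) Any p-variables $P_1,\dots,P_r$, however dependent, satisfy $\Pr[\kappa_rH(P_1,\dots,P_r)\le t]\le t$.

(b) The supremum of this probability over all joint distributions with uniform marginals on $[0,1]$ equals $t$.

The cited proposition treats $r\ge3$. For $r=2$, part (a) follows from $H\ge\min_iP_i$ and a union bound. For part (b), take $P_2=t-P_1$ when $P_1\le t$, and $P_2=P_1$ otherwise.

The next lemma shows that any peeling order produces p-variables.

*Lemma 2:* Suppose that $V$ has a $\lambda$-order, and let $S\subseteq V$ be nonempty.

(a) $g(S)\le\kappa_r\lambda$.

(b) Let $\bar d=\sum_{v\in S}w(v)|N(v)|/w(S)$ and $L=g(S)/\lambda$. If $L\ge1$, then $L\le1+\ln(\bar dL)$.

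*Proof:* For $v\in S$ and $u\in N(v)$, let $x(u,v)$ be the total weight of the nodes of $N(u)\cap S$ that equal $v$ or come after it. This is at most the load of $u$ when $v$ is deleted. Therefore

$$\sum_{u\in N(v)}\frac1{x(u,v)}\ge\frac1\lambda\qquad\text{for all }v\in S. \tag{2}$$

For fixed $u$, the intervals $(x(u,v)-w(v),\,x(u,v)]$ with $v\in N(u)\cap S$ partition $(0,\ell_S(u)]$. In particular, the nodes $v$ with $x(u,v)\le z$ have total weight at most $z$.

(a) Draw $v\in S$ with probability $w(v)/w(S)$. List the numbers $x(u,v)$ for $u\in N(v)$, and pad the list to length $r$ with copies of $\infty$. Shuffle it uniformly to obtain $X_1,\dots,X_r$. For all $i$ and all $z>0$,

$$\Pr[X_i\le z]=\frac1{r\,w(S)}\sum_{u\in N(S)}\ \sum_{v:\,x(u,v)\le z}w(v)\le\frac{z}{r\,g(S)} .$$

So $P_i=\min\{1,X_i/(r\,g(S))\}$ is a p-variable. By (2), we always have $\sum_i1/P_i\ge r\,g(S)/\lambda$, which means

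$$\kappa_rH(P_1,\dots,P_r)\le\kappa_r\lambda/g(S).$$

If the right side were less than 1, taking it as $t$ would contradict Theorem 1(a).

(b) Let $\varphi(z)=\min\{1,\lambda/z\}$ and $\psi(z)=\int_0^z\varphi$. By (2), $\sum_{u\in N(v)}\varphi(x(u,v))\ge1$ for every $v\in S$. Multiply by $w(v)$ and sum over $S$. Since $\varphi$ is non-increasing, the partition above gives

$$w(S)\le\sum_{u\in N(S)}\psi(\ell_S(u)).$$

The function $\psi$ is concave, and the mean of $\ell_S(u)$ over $N(S)$ is $\bar d\,g(S)\ge\lambda$. By Jensen's inequality, $g(S)\le\psi(\bar d\,g(S))=\lambda(1+\ln(\bar dL))$. □

*Theorem 2:* With any tie-breaking, HarmonicPeeling returns a set of value at least $\mathrm{OPT}/\kappa_r$. Its value is also at least

$$\frac{\mathrm{OPT}}{\ln\bar d+\ln(1+\ln\bar d)+3/2},$$

where $\bar d$ is the weighted average degree of the nodes in any optimal solution.

*Proof:* Let $\lambda$ be the returned value, and apply Lemma 2 to an optimal $S$. Part (a) gives the first claim. For the second, part (b) and $\ln L\le L/e$ give $L\le\frac e{e-1}(1+\ln\bar d)$. Substitute this into $L\le1+\ln\bar d+\ln L$ and use $\ln\frac e{e-1}<\frac12$. □

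The second bound does not use Theorem 1. It shows that nodes of large degree outside the optimum do not affect the guarantee.

*Efficient Implementation:* One deletion can change many shares, so we update them lazily. Arithmetic operations are taken to cost $O(1)$ time.

*Theorem 3:* For $\epsilon\in(0,1/2]$, a variant of HarmonicPeeling finds a $(1-\epsilon)/\kappa_r$-approximate solution in $O(\epsilon^{-1}|E|\log(|E|/\epsilon))$ time. For equal weights, the time is $O(|E|/\epsilon+|V|\log|V|)$.

*Proof:* Let $\delta=\epsilon/2$, and let $\Delta$ be the maximum degree in $V$. First discard the nodes of weight less than $\delta w_{\max}/(|V|\Delta)$. Since $\mathrm{OPT}\ge w_{\max}/\Delta$, their total weight is at most $\delta\,\mathrm{OPT}$. An optimal solution thus keeps a $1-\delta$ fraction of its value. The ratio $\beta$ of the largest to the smallest remaining weight is at most $|V|\Delta/\delta$.

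Each $u$ stores its load and an estimate $\hat\ell(u)$, initially equal to the load. When the load falls below $\hat\ell(u)/(1+\delta)$, we *refresh* $u$: we reset the estimate to the load and update the keys

$$\hat h(v)=\sum_{u'\in N(v)}1/\hat\ell(u')$$

of its remaining neighbors. Then $h_R(v)/(1+\delta)\le\hat h(v)\le h_R(v)$ before each deletion.

We delete a node of maximum key. By Lemma 1, its share is at least $1/((1+\delta)g(R))$. If the returned value is $\lambda$, the deletion order is therefore a $(1+\delta)\lambda$-order. Lemma 2(a) gives the ratio $\frac{1-\delta}{(1+\delta)\kappa_r}\ge\frac{1-\epsilon}{\kappa_r}$.

Let $u$ have degree $d$. At its $j$th refresh, its load is at most $d\,w_{\max}(1+\delta)^{-j}$. It then has at most $d\min\{1,\beta(1+\delta)^{-j}\}$ remaining neighbors, which we keep in a linked list. Summing over $j$ and $u$ gives $O(|E|(1+\ln\beta)/\delta)$ key updates.

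Keys only increase, so a Fibonacci heap [8] performs each update in amortized $O(1)$ time and all deletions in $O(|V|\log|V|)$ time. Maintaining the loads, $w(R)$ and $|N(R)|$ takes $O(|E|)$ time in total. We record the best step and recover its set at the end. □

*Comparison With the Earlier Heuristics:* FastGreedy [1] deletes a node minimizing $w(v)/|N(v)|$. Greedy does the same unless some node has a private neighbor in the remaining graph, in which case it deletes one such node. Greedy also tries candidate sets made of degree-one nodes of $V$.

*Proposition 1:* There are instances with all degrees in $V$ equal to 2 on which Greedy and FastGreedy return value $O(\mathrm{OPT}/\sqrt{|V|})$.

*Proof:* Let $U$ be the vertices and $V$ the edges of a clique $K_q$ and a disjoint cycle of length $\binom q2$. Clique edges have weight 1 and cycle edges have weight 2. While the cycle is intact, none of its edges has a private neighbor. Hence both heuristics delete all clique edges first.

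A set containing the whole cycle has value at most 3, and a subset of the cycle has value at most 2. No node of $V$ has degree one. On the other hand, $\mathrm{OPT}\ge(q-1)/2$ and $|V|=q(q-1)$. □

## III. OPTIMALITY AMONG 1-LOCAL RULES

For $R\subseteq V$, let $\mathcal G[R]$ be the subgraph induced by $R\cup N(R)$.

*Definition 1:* Let $B$ be the set of nodes of $R$ within distance $2k$ of $v$ in $\mathcal G[R]$. The *$k$-view* of $v$ in $R$ is $\mathcal G[B]$, with its weights and with root $v$.

A *$k$-local rule* assigns to $v$ a score $\sigma_R(v)$, in some totally ordered set, that depends only on the isomorphism type of this view. Its algorithm starts with $R=V$ and repeatedly deletes a node of least score, breaking ties by input order. It returns the best nonempty set $R$ encountered.

The rule is *monotone* if $\sigma_{R'}(v)\le\sigma_R(v)$ whenever $v\in R'\subseteq R$.

HarmonicPeeling is a monotone 1-local rule, with score $1/h_R(v)$. So are the deletion rules of Greedy and FastGreedy. So is the score $\min_{u\in N(v)}\ell_R(u)$, which underlies GreedyApproximation.

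*Theorem 4:* For every $r\ge2$ and $\epsilon>0$, there is an instance on which every 1-local rule, monotone or not, returns value at most $(1/\kappa_r+\epsilon)\,\mathrm{OPT}$. The instance has unit weights, all degrees in $V$ equal $r$, and no two nodes of $V$ have the same neighborhood.

Thus the ratio $1/\kappa_r$ in Theorem 2 is tight. Since one instance serves for all rules, choosing a rule at random does not help.

The instance has a dense part $D$ and many copies of a sparse part $Q$. The next lemma says when the dense part is destroyed unnoticed.

*Lemma 3:* Let $D$ and $Q$ be unit-weight instances, and suppose that every nonempty subset of $V(Q)$ has value at most $\lambda$. Fix a $k$-local rule. Suppose that $Q$ has a nonempty union of components $Q^*$ with the following property: every nonempty $R\subseteq V(D)$ contains a node whose score in $R$ is at most the score of every node of the intact graph $Q^*$.

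Then, on the disjoint union of $D$ and $m$ copies of $Q$, with $D$ listed first, the rule returns value at most $\lambda+|V(D)|/m$.

*Proof:* The score of a node depends only on its own component. Suppose that some node of $V(D)$ remains and that all copies of $Q^*$ are intact. Then the next deleted node is not in a copy of $Q^*$, because a node of $D$ has no larger score and is listed earlier.

So every set $R$ encountered either avoids $D$ or contains all $m$ copies of $V(Q^*)$. In the first case $g(R)\le\lambda$. In the second case, $R_1=R\setminus V(D)$ has $|N(R_1)|\ge m$, and

$$g(R)\le\frac{|R_1|+|V(D)|}{|N(R_1)|}\le\lambda+\frac{|V(D)|}m. \qquad\square$$

We remove short cycles with a standard device. A *lift* of a multigraph replaces every node by the same finite number of copies, and every edge by a perfect matching between the copies of its endpoints. It preserves degrees and the ratio $|V|/|U|$.

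*Lemma 4 (Folklore):* Every finite bipartite multigraph has lifts of arbitrarily large girth.

*Proof:* Index the copies by vectors in $\mathbb Z_2^E$, and let the matching of edge $e$ flip coordinate $e$. A cycle in this lift projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of that walk contain a cycle, so the girth at least doubles. Repeat as needed. □

In a graph of girth greater than $4k+2$, every $k$-view is a tree, and no two nodes of $V$ share two neighbors.

Next we turn Theorem 1(b) into a finite table. Write $[n]=\{1,\dots,n\}$.

*Lemma 5:* For every $\eta\in(0,1)$, there are $n$ and permutations $\pi_1,\dots,\pi_r$ of $[n]$ such that

$$\sum_{i=1}^r\frac1{\pi_i(j)}\ge\frac{(1-\eta)^2r\kappa_r}n\qquad\text{for all }j\in[n].$$

*Proof:* By Theorem 1(b), there are uniform variables $P_1,\dots,P_r$ such that the event $\kappa_rH(P_1,\dots,P_r)\le1/2$ has probability $a\ge(1-\eta)/2$. Let $Y$ be distributed as $(P_1,\dots,P_r)/a$ conditioned on this event. Then $\Pr[Y_i\le y]\le y$ for all $y\ge0$. Almost surely, $Y$ is positive and

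$$\sum_i1/Y_i\ge 2ar\kappa_r\ge s,\qquad\text{where } s=(1-\eta)r\kappa_r .$$

By the Glivenko–Cantelli theorem, for large $n$ there are samples $Y^1,\dots,Y^n$ with these two properties such that $|\{j:Y_i^j\le y\}|\le n(y+\eta/s)$ for all $i$ and $y\ge0$. Let $\pi_i(j)$ be the rank of $Y^j_i$ among the $i$th coordinates in increasing order, with ties broken arbitrarily. Then $\pi_i(j)/n\le Y_i^j+\eta/s$.

Fix $j$. If some $Y_i^j\le(1-\eta)/s$, then $n/\pi_i(j)\ge s$. Otherwise $\pi_i(j)/n\le Y_i^j/(1-\eta)$ for all $i$. In both cases $\sum_in/\pi_i(j)\ge(1-\eta)s$. □

*Proof of Theorem 4:* Take the permutations of Lemma 5, and put

$$\lambda=\frac n{(1-\eta)^2r\kappa_r},\qquad \mathcal X=\Big\{x\in[n]^r:\ \sum_i\frac1{x_i}\ge\frac1\lambda\Big\}.$$

In both parts below, $U$ is split into $r$ classes, and every node of $V$ has one neighbor in each class. The *type* of such a node is the vector of the loads of these neighbors. The girth will exceed 6, so nodes of the same type have the same 1-view and the same score.

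*Dense part:* Fix an integer $T\ge n/\eta$. For $t\in[T]$ and $j\in[n]$, create a node $v_{t,j}$ of *time* $t$. Join it to the node $u_{i,\,t+\pi_i(j)}$ of class $i$, for each $i\in[r]$. Let $D$ be a lift of this graph with girth greater than 6. Then

$$g(V(D))\ge\frac{Tn}{r(T+n)}\ge(1-\eta)\frac nr=(1-\eta)^3\kappa_r\lambda .$$

We claim that every nonempty $R\subseteq V(D)$ contains a node whose type in $R$ lies in $\mathcal X$. Take a node of least time in $R$, say a copy of $v_{t,j}$, and consider its neighbor in class $i$. This neighbor is adjacent to one copy of each $v_{t',j'}$ with $t'+\pi_i(j')=t+\pi_i(j)$. If that copy is in $R$, then $t'\ge t$, so $\pi_i(j')\le\pi_i(j)$. Since $j'$ determines $t'$, the load of the neighbor is at most $\pi_i(j)$. The claim follows from Lemma 5.

*Sparse part:* For $x\in\mathcal X$, take the points of the grid $[x_1]\times\dots\times[x_r]$ as nodes of $V$. Take the lines in direction $i$ as the nodes of class $i$, and join each point to the $r$ lines through it. Let $Q_x$ be a lift with girth greater than 6.

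Every node of $V(Q_x)$ has type $x$. Every $S\subseteq V(Q_x)$ satisfies $|N(S)|\ge\sum_i|S|/x_i\ge|S|/\lambda$. Let $Q$ be the disjoint union of all $Q_x$. No subset of $V(Q)$ has value above $\lambda$.

Now fix any 1-local rule, and let $x^*$ be a type of largest score in $\mathcal X$. By the claim, Lemma 3 applies with $Q^*=Q_{x^*}$. For $m\ge|V(D)|/(\eta\lambda)$, the rule returns value at most

$$(1+\eta)\lambda\le\frac{1+\eta}{(1-\eta)^3\kappa_r}\,\mathrm{OPT}.$$

Choose $\eta$ small enough. The instance does not depend on the rule. □

## IV. LOOKING FURTHER AHEAD

A 1-local rule sees the load of a neighbor, but not how hard that load is to place elsewhere. A rule with a larger view can examine this. We show that the logarithmic loss remains.

*Theorem 5:* For all integers $k,b\ge1$, there is a unit-weight instance, with all degrees in $V$ equal to $r=k(2^{b+1}-1)$, on which every monotone $k$-local rule returns value at most $(20k^4/b)\,\mathrm{OPT}$.

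Given a degree bound $r$, choose the largest $b$ with $k(2^{b+1}-1)\le r$. Together with Theorem 2, this shows that the best ratio of a monotone $k$-local rule is $\Theta(1/\log r)$ for each fixed $k\ge1$.

In the dense part, the loads will decay at $k$ different rates. A node of the sparse part will imitate a node of rate $c$ for $c$ hops, by relying on other nodes to imitate rate $c-1$ for one hop less.

*Dense part:* Create nodes $v_t$ of *time* $t\in[b]$. For each $c\in[k]$ and $x\in\{0,\dots,b\}$, join $v_t$ to a node $u_{c,\,ct+x}$ by $2^x$ parallel edges. We say that $u_{c,a}$ has *rate* $c$ and *index* $a$. Let $D$ be a lift with girth greater than $4k+2$. Copies inherit time, rate and index.

Degrees in $V(D)$ equal $r$, and degrees in $U(D)$ are less than $2^{b+1}$. Before lifting, there are at most $(c+1)b$ nodes of rate $c$. Hence

$$g(V(D))\ge\frac{b}{\sum_{c=1}^k(c+1)b}\ge\frac1{2k^2}. \tag{3}$$

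*Sparse part:* Let $n_k=2^b$, and let $n_{i-1}=b\,2^{b+1}n_i$ for $i\in[k]$. The side $U$ has one *hub*. It also has $n_i$ nodes of *level* $i$ and *scale* $s$, for each $i\in\{0,\dots,k\}$ and $s\in\{0,\dots,b\}$. The side $V$ has two kinds of nodes.

- *Nodes of type $(c,j)$*, for $c\in[k]$ and integers $j\ge0$ with $cj\le b$. Each level $i$ has $2^{1-j}n_i$ of them. For every $s$ with $cj\le s\le b$, each has $2^{s-(c-1)j}$ edges to the nodes of level $i$ and scale $s$. These edges are spread evenly, so each of the latter nodes receives $2^{s-cj+1}$ of them.

- *Links.* Each node of level $i\ge1$ and scale $b$ *owns* $2^{b+1}$ links of level $i$. A link is joined to its owner and to $b$ *children* of level $i-1$ and scale $b$. Each node of level $i-1$ and scale $b$ is a child of exactly one link. The choice of $n_{i-1}$ makes this possible.

Each node of $V$ now has at most $2^s$ edges to scale $s$, for every $s$. For links, this uses $b+1\le2^b$. Add parallel edges to the hub until all degrees in $V$ equal $r$. Every link gets at least one such edge.

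Let $Q$ be a lift with girth greater than $4k+2$. Copies inherit all labels, and copies of the hub are called hubs.

*Lemma 6:* Every nonempty $S\subseteq V(Q)$ has $g(S)\le9k^2/b$.

*Proof:* We distribute the unit weight of each node of $V(Q)$ among its neighbors. A link gives $1/b$ to each child. A node of type $(c,j)$ gives $1/(b+1-cj)$ to each scale $s\in[cj,b]$, split evenly among its neighbors of that scale. Hubs receive nothing.

From all nodes of type $(c,j)$, a node of scale $s\ge cj$ receives

$$\frac{2^{s-cj+1}}{2^{s-(c-1)j}\,(b+1-cj)}=\frac{2^{1-j}}{b+1-cj}\le\frac{2^{1-j}(1+cj)}{b+1}.$$

Since $\sum_{j\ge0}2^{1-j}=\sum_{j\ge0}j2^{1-j}=4$, each node receives in total at most

$$\frac1b+\sum_{c=1}^k\frac{4+4c}{b+1}\le\frac{2k^2+6k+1}b\le\frac{9k^2}b .$$

The whole weight of $S$ goes to $N(S)$, which proves the bound. □

Fix a nonempty $R\subseteq V(D)$, and let $t_0$ be the least time in $R$. Give a node of $N(R)$ with rate $c$ and index $a$ the *scale* $a-ct_0$. The construction of $D$ has two immediate consequences.

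(D1) A node of rate $c$ and scale $s$ has at most $2^{s-cj}$ neighbors in $R$ of time $t_0+j$ when $0\le cj\le s$. It has no other neighbors in $R$.

(D2) A node of $R$ of time $t_0+j$ has exactly $2^{s-cj}$ neighbors of rate $c$ and scale $s$, whenever $cj\le s\le b$.

We now define imitation. Every $y\in U(Q)$ *0-covers* every $u\in N(R)$. For $p\ge1$, we say that $y$ *$p$-covers* $u$ if, for every $v\in N(u)\cap R$ and every $v'\in N(y)$, there are:

- an injection $f\mapsto f'$ from $(N(u)\cap R)\setminus\{v\}$ to $N(y)\setminus\{v'\}$; and
- for each $f$, a bijection from $N(f)\setminus\{u\}$ to $N(f')\setminus\{y\}$ under which every image $(p-1)$-covers its preimage.

*Lemma 7:* For $0\le p\le k$, every hub, and every node of scale $b$ and level at least $p$, $p$-covers every $u\in N(R)$.

*Proof:* We use induction on $p$. The case $p=0$ is trivial. Let $p\ge1$, and let $y$ be one of the stated nodes. If $y$ is a hub, consider its adjacent links of level $k$. Otherwise, consider the links that it owns.

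In either case there are at least $2^{b+1}$ such links. Since $u$ has degree less than $2^{b+1}$, an injection into these links exists even after excluding $v'$. Each neighbor of these links is a hub, or has scale $b$ and level at least $p-1$. By induction it $(p-1)$-covers every node of $N(R)$, so any bijections will do. □

*Lemma 8:* For $c\in[k]$, every node $y\in U(Q)$ of scale $s$ $c$-covers every $u\in N(R)$ of rate $c$ and scale $s$.

*Proof:* We use induction on $c$. Map the neighbors of $u$ in $R\setminus\{v\}$ of time $t_0+j$ injectively to neighbors of $y$ of type $(c,j)$ other than $v'$. By (D1), this is needed only for $cj\le s$, and at most $2^{s-cj}$ images are required. At least $2^{s-cj+1}-1$ are available.

Consider a resulting pair $f,f'$. For $c=1$, any bijection works. Let $c\ge2$. For each $s'\in[cj,b]$, the node $f'$ has $2^{s'-(c-1)j}$ neighbors of scale $s'$, and all its other neighbors are hubs. By (D2), $f$ has the same number of neighbors of rate $c-1$ and scale $s'$. None of them is $u$, which has rate $c$.

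So we can match each non-hub node of $N(f')\setminus\{y\}$ to a distinct neighbor of $f$ of rate $c-1$ and the same scale. It $(c-1)$-covers that neighbor by induction. Both $N(f)\setminus\{u\}$ and $N(f')\setminus\{y\}$ have $r-1$ nodes, and the unmatched nodes of the latter are hubs. By Lemma 7, we may complete the bijection arbitrarily. □

*Proof of Theorem 5:* Let $v\in R$ have time $t_0$, and let $v'$ be any node of $V(Q)$. By (D2), $v$ has $2^s$ neighbors of rate $k$ and scale $s$, for each $s\in\{0,\dots,b\}$. The node $v'$ has at most $2^s$ neighbors of scale $s$, and its remaining neighbors are hubs. By Lemmas 7 and 8, there is a bijection from $N(v)$ to $N(v')$ under which every image $k$-covers its preimage.

The $k$-view of $v$ in $R$ is a tree of depth at most $2k+1$. Map $v$ to $v'$, use this bijection at depth 1, and proceed down the tree. A node at depth $2i+1$, with $i<k$, is $(k-i)$-covered by its image. Applying the definition of covering to the parents of these two nodes extends the map by two levels.

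The resulting map preserves adjacency and is injective on each neighborhood. The tree has diameter at most $4k+2$, which is less than the girth of $Q$. So the map is injective.

Let $R'$ be the image of the nodes of the tree that lie in $V(D)$. Each of these nodes has all its $r$ neighbors in the tree. Hence $Q[R']$ is isomorphic to the tree, and it is the $k$-view of $v'$ in $R'$. For any monotone $k$-local rule,

$$\sigma_R(v)=\sigma_{R'}(v')\le\sigma_{V(Q)}(v').$$

As $R$ and $v'$ were arbitrary, Lemma 3 applies with $Q^*=Q$. By Lemma 6, for $m\ge b|V(D)|/k^2$ the rule returns value at most $10k^2/b$. By (3), this is at most $(20k^4/b)\,\mathrm{OPT}$. □

## V. APPLICATIONS

*Multi-target Money Laundering Detection:* In the multi-target problem of [1], each intermediary $v\in V$ has sources $N(v)\subseteq U$ and targets $M(v)$ in a third layer $W$. The objective is $w(S)/(|N(S)|+|M(S)|)$.

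As noted in [1], merging $U$ and $W$ gives an HNSN instance. With $r=\max_v(|N(v)|+|M(v)|)$, Theorem 2 improves the one-pass ratio from $1/r$ to $1/\kappa_r$. This is optimal even for 1-local rules that distinguish sources from targets. To see this, declare one class in the proof of Theorem 4 to be $W$. The type of a node still determines its 1-view.

*Clique Density:* Let $U$ be the vertices of a graph and $V$ its $r$-cliques. Once the cliques are listed, HarmonicPeeling is a $1/\kappa_r$-approximation for the $r$-clique densest subgraph problem. Vertex peeling guarantees $1/r$ [3]. For triangles, the factor lost drops from 3 to less than $2.75$.

*A Degree Lemma:* An $r$-uniform hypergraph of average degree $d$ has a subhypergraph of minimum degree at least $d/r$. If we ask instead about the harmonic mean of the degrees within each hyperedge, the loss is only logarithmic.

*Corollary 1:* Every $r$-uniform hypergraph of average degree $d>0$ has a nonempty set of hyperedges forming a subhypergraph in which the degrees of the vertices of each hyperedge have harmonic mean at least $d/\kappa_r$. The constant $\kappa_r$ cannot be reduced.

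*Proof:* Run HarmonicPeeling with unit weights. Let $\lambda$ be the largest value of $1/h_R(v)$ at a deletion. The deletion order is a $\lambda$-order, so Lemma 2(a) gives $\lambda\ge d/(r\kappa_r)$. At the step attaining $\lambda$, every remaining hyperedge $v$ has harmonic mean $r/h_R(v)\ge r\lambda\ge d/\kappa_r$.

For sharpness, take the dense part in the proof of Theorem 4. Its average degree is at least $(1-\eta)n$. Every nonempty subhypergraph has a hyperedge with harmonic mean at most $n/((1-\eta)^2\kappa_r)$. Let $\eta\to0$. □

## VI. RELATED WORK

*Peeling:* Charikar [2] proved the ratio $1/2$ for graphs. The ratio $1/r$ appears for cliques in [3], for hypergraphs in [4], and as a case of a bound for supermodular functions in [5]. It was recently extended to partial hyperedge rewards [6]. All these algorithms delete vertices, which here are the nodes of $U$. The closest work is [1], which proves that $1/r$ is tight for HNSN and introduces the heuristics that peel $V$. To our knowledge, no one-pass local peeling rule was known to beat $1/r$.

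*Other Algorithms:* Better ratios are available outside one-pass local peeling. HNSN can be solved exactly by linear programming [1] or flows [10]. It can be approximated within $1-\epsilon$ by iterated peeling [1], [5], convex optimization [10], or dynamic orientation methods [9]. For unweighted graphs there is a linear-time approximation scheme [11]. We do not improve these results.

*Related Techniques:* For unit weights, the share is the Shapley value of the cost function $|N(\cdot)|$. Repeatedly dropping players whose cost share is too high is the mechanism of Moulin and Shenker [12]. Its known logarithmic losses are in the number of players [13], whereas ours is in the degree $r$. Piccolo and Tagarelli [14] use the sum of reciprocal degrees as a static centrality for a different coverage problem.

The constant $\kappa_r$ is due to Vovk and Wang [7], who build on work in risk aggregation such as [15]. Our contribution on this point is the correspondence between their couplings and peeling orders (Lemmas 2 and 5 and Theorem 4).

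Hiding a dense part behind a large sparse one is the usual way to mislead peeling, as in [1, Theorem 6]. Our dense parts peel from one end, like the hypergraphs of Dietzfelbinger and Walzer [16]. Comparing tree-shaped views in lifts of high girth follows the distributed lower bounds of Kuhn, Moscibroda and Wattenhofer [17].

## VII. CONCLUSION

Peeling $V$ by shares improves the one-pass ratio for HNSN from $1/r$ to $1/\kappa_r\sim1/\ln r$. In the model of Definition 1, this is exactly optimal among 1-local rules. It is optimal up to a constant factor among monotone $k$-local rules, for each fixed $k$.

We have not determined that constant for $k\ge2$, and we do not know whether Theorem 5 holds without monotonicity. Our hard instances are disconnected, and the model excludes algorithms that evaluate components separately or adapt their rule to global statistics. It would be interesting to know whether either ability removes the logarithm. An experimental comparison with the heuristics of [1] also remains to be done.

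## REFERENCES

[1] L. Li, H. Verbeek, H. Chen, G. Loukides, R. Gwadera, L. Stougie, and S. P. Pissis, "Heavy nodes in a small neighborhood: Exact and peeling algorithms with applications," *IEEE Trans. Knowl. Data Eng.*, vol. 37, no. 4, pp. 1853–1870, 2025.

[2] M. Charikar, "Greedy approximation algorithms for finding dense components in a graph," in *Proc. APPROX*, 2000, pp. 84–95.

[3] C. E. Tsourakakis, "The k-clique densest subgraph problem," in *Proc. WWW*, 2015, pp. 1122–1132.

[4] S. Hu, X. Wu, and T.-H. H. Chan, "Maintaining densest subsets efficiently in evolving hypergraphs," in *Proc. CIKM*, 2017.

[5] C. Chekuri, K. Quanrud, and M. R. Torres, "Densest subgraph: Supermodularity, iterative peeling, and flow," in *Proc. SODA*, 2022, pp. 1531–1555.

[6] V. Bengali, N. Tatti, I. Kumpulainen, F. Adriaens, and N. Veldt, "The densest SWAMP problem: Subhypergraphs with arbitrary monotonic partial edge rewards," 2025, arXiv:2506.12998.

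[7] V. Vovk and R. Wang, "Combining p-values via averaging," *Biometrika*, vol. 107, no. 4, pp. 791–808, 2020. Numbering follows arXiv:1212.4966, version dated April 24, 2018.

[8] M. L. Fredman and R. E. Tarjan, "Fibonacci heaps and their uses in improved network optimization algorithms," *J. ACM*, vol. 34, no. 3, pp. 596–615, 1987.

[9] S. K. Bera, S. Bhattacharya, J. Choudhari, and P. Ghosh, "A new dynamic algorithm for densest subhypergraphs," in *Proc. WWW*, 2022, pp. 1093–1103.

[10] E. Harb, Y. Yassin, and C. Chekuri, "Corporate needs you to find the difference: Revisiting submodular and supermodular ratio optimization problems," 2025, arXiv:2505.17443.

[11] E. Grigorescu and M. Taziki, "A linear-time approximation scheme for the densest subgraph problem," 2026, arXiv:2608.11094.

[12] H. Moulin and S. Shenker, "Strategyproof sharing of submodular costs: Budget balance versus efficiency," *Econ. Theory*, vol. 18, pp. 511–533, 2001.

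[13] T. Roughgarden and M. Sundararajan, "Quantifying inefficiency in cost-sharing mechanisms," *J. ACM*, vol. 56, no. 4, 2009.

[14] S. A. Piccolo and A. Tagarelli, "The CriticalSet problem: Identifying critical contributors in bipartite dependency networks," 2026, arXiv:2604.21537.

[15] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, vol. 102, pp. 1344–1360, 2011.

[16] M. Dietzfelbinger and S. Walzer, "Dense peelable random uniform hypergraphs," in *Proc. ESA*, 2019.

[17] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, vol. 63, no. 2, 2016.
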